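# Binary Excess Risk without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hinge loss is often smoothed so that it can be minimized by an accelerated method. We ask how far this approach can go for the binary excess risk, and whether smoothing is needed at all. Suppose that the Bayes classifier lies in an RKHS ball of radius $B$. We show that the accelerated method of Mahdavi, Zhang and Jin has worst-case binary excess risk $\Omega(B/k)$ after $k$ iterations, however the smoothing is tuned. We then construct a deterministic method that sees only values and subgradients of the *unsmoothed* hinge risk and achieves $\tilde O(B/k^{\sqrt{3/2}})$. Under small bounded label noise the exponent comes arbitrarily close to $3/2$, which no deterministic first-order method can exceed with any loss.

## 1 Introduction

A binary classifier is judged by its probability of error, but it is usually trained on a convex surrogate of the 0-1 loss. The hinge loss is attractive because its excess risk bounds the binary excess risk linearly [1]. Its drawback is the kink. Over a ball of radius $B$, subgradient and cutting-plane methods guarantee accuracy $\epsilon$ after $O(B^2/\epsilon^2)$ iterations [6], and there are matching examples for the usual cutting-plane methods [21]. Nesterov's smoothing [17] lowers the count to $O(B/\epsilon)$ by asking for gradients of a different loss.

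Mahdavi, Zhang and Jin [13] studied the effect of this change on classification. They argue that smoothing improves optimization and generalization but worsens the translation to binary risk, and they tune it to balance the three errors. Later work has clarified the translation step. It loses a square root for smooth, locally strongly convex losses [5], but can be linear for other smooth losses [4, 15]. Faster optimization remains the reason given for preferring these losses to the hinge.

We examine that reason. The table lists the dimension-free number of first-order oracle calls for binary excess risk $\epsilon$.

| Oracle | Method | Calls |
|---|---|---|
| hinge | classical | $O((B/\epsilon)^2)$ |
| smoothed hinge | [13], best smoothing (Theorem 1) | $\Theta(B/\epsilon)$ |
| hinge | Theorem 2 | $\tilde O((B/\epsilon)^{\sqrt{2/3}})$ |
| hinge, small noise | Theorem 4 | $O((B/\epsilon)^{2/3+\theta})$ |
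| any losses, fixed noise level | any deterministic (Proposition 5) | $\Omega((B/\epsilon)^{2/3})$ |

Since $\sqrt{2/3}<0.817$, hinge subgradients alone beat every tuning of the accelerated smooth method by a polynomial factor.

Two recent lines of work are closest. The first concerns the hard-margin problem. Karmarkar, O'Carroll and Sidford [7, 8] reach the exponent $2/3$ with two-sided matrix-vector products, which let the method choose a weight for every example. Kornowski and Shamir [9] show that this is optimal for deterministic methods, and that supergradients of the hard-margin objective allow only the exponent $2$. The second line [3, 12, 14] combines level methods [10, 11] with nested convex body chasing [2]. It gives rates such as $\tilde O(1/k)$ for nonsmooth convex functions on known domains of small Gaussian width.

We borrow the chasing technique and the accelerated level step from the second line. From [7] we borrow the idea of learning the geometry from steps that turn out too long. The main new ingredient is a recursion in which a less accurate copy of the method removes the error of replacing a smooth loss by a few hinges. To our knowledge, no dimension-free rate better than $1/k$ was known for the hinge subgradient oracle.

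**Outline.** Section 2 fixes the model, and Section 3 gives the lower bound for smoothing. Section 4 presents the geometric tool. Section 5 contains the unsmoothed method and its consequences, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Problem Setting

Let $\mathcal H$ be an RKHS with $\kappa(x,x)\le1$, and let $\mathcal F=\{f:\|f\|\le B\}$ with $B\ge1$. For a distribution $P$ of examples $(x,y)$ with $y=\pm1$, write
$$u_f=1-yf(x),\qquad F(f)=\mathbb E(u_f)_+,\qquad \|f\|_P^2=\mathbb Ef(x)^2 .$$
Let $R^*$ be the Bayes risk and $\mathcal E(f)=\Pr\{\operatorname{sign}f(x)\ne y\}-R^*$. The notation $\tilde O$ hides powers of $\log(B/\epsilon)$ or $\log k$.

For $\eta\le1/2$, we write $P\in\mathcal P(B,\eta)$ if some $f^*\in\mathcal F$ takes the values $\pm1$ almost surely and $\eta(x):=\Pr\{y\ne f^*(x)\mid x\}\le\eta$. For $\eta=1/2$ this says only that a $\pm1$-valued Bayes classifier lies in $\mathcal F$. An example is *clean* if $y=f^*(x)$ and *noisy* otherwise, so $u_{f^*}$ is $0$ or $2$ respectively. Conditioning on $x$ gives
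$$F(f)-F(f^*)\ \ge\ \mathbb E\big[(1-2\eta(x))(1-f(x)f^*(x))_+\big]\ \ge\ \mathcal E(f).\tag{1}$$

A call to the *hinge oracle* at $f\in\mathcal H$ returns $F(f)$ and the subgradient $-\mathbb E[\mathbb I[u_f>0]\,y\,\kappa(x,\cdot)]$. The method has no other access to $P$. If $P$ is empirical, a call is one pass over the data. We count only oracle calls.

For $c<1$, the linearization of $F$ at $g/(1-c)$ is
$$f\mapsto\mathbb E\big[\mathbb I[u_g>c]\,u_f\big].\tag{2}$$
One call therefore reveals this affine function.

## 3 A Lower Bound for the Smoothed Hinge Loss

The loss in [13] is $\phi_\gamma(z)=\gamma^{-1}\log(1+e^{\gamma(1-z)})$ with $\gamma\ge1$. Its risk $F_\gamma$ is $\gamma/4$-smooth and is minimized by Tseng's method. Starting from $f_0=h_0=0$, with $\theta_s=2/(s+2)$,
$$g_s=(1-\theta_s)f_s+\theta_sh_s,\qquad h_{s+1}=\operatorname{proj}_{\mathcal F}\Big(h_s-\tfrac{4}{\gamma\theta_s}\nabla F_\gamma(g_s)\Big),\qquad f_{s+1}=(1-\theta_s)f_s+\theta_sh_{s+1}.$$
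By [20, Corollary 1],
$$F_\gamma(f_k)\le\min_{\mathcal F}F_\gamma+\gamma B^2/k^2.\tag{3}$$
Since $F\le F_\gamma\le F+1/\gamma$, the choice $\gamma=k/B$ gives $\mathcal E(f_k)\le2B/k$ on $\mathcal P(B,1/2)$. No sharper analysis can improve this order, even with unlimited data and small noise.

**Theorem 1.** *For every $\eta\in(0,1/4]$ there are $c,B_0>0$ such that, for all $k\ge B\ge B_0$ and all $\gamma\ge1$, some $P\in\mathcal P(B,\eta)$ on at most three points of the plane has $\mathcal E(f_k)\ge cB/k$.*

**Remark 1.** Applying the $\psi$-transform as in [13] also requires $\mathcal F$ to contain the minimizer of $F_\gamma$ over all measurable functions. That condition changes with $\gamma$. We do not impose it, so that all losses are compared on the same problems.

## 4 Version Spaces with Slowly Moving Centers

Our methods maintain a *version space*, the intersection of $\mathcal F$ with finitely many closed halfspaces called *cuts*. They need a point of it that moves little in the unknown norm $\|\cdot\|_P$.

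**Lemma 1.** *Let $T\ge2$ and $J=\lceil\log_2T\rceil$. Suppose that at most $T$ cuts arrive adaptively, giving $\mathcal F=K_0\supseteq K_1\supseteq\cdots$. While $K_t\neq\emptyset$, a deterministic procedure produces points $s_t\in K_t$, with $s_0=0$, and numbers $d_t\ge\|s_t-s_{t-1}\|_P$ such that*
$$\sum_td_t\le36BJ^2 .$$
*It makes $O(TJ^2)$ oracle calls in total.*

We call $s_t$ the *center* and $d_t$ the *charge*. Charges are known to the method.

A *routine* is a procedure that adds cuts and returns a convex combination of the centers held during its run, including the initial one. Its output therefore satisfies all cuts made before the run began. If the version space becomes empty, all running routines abort. The guarantees below concern runs that do not abort.

## 5 Binary Excess Risk for the Unsmoothed Hinge Loss

### 5.1 Bounding the hinge excess risk

**Theorem 2.** *For every $\epsilon\in(0,1]$, a deterministic method with $\tilde O\big((B/\epsilon)^{\sqrt{2/3}}\big)$ hinge oracle calls returns $f\in\mathcal F$ with $F(f)\le\min_{\mathcal F}F+\epsilon$. This holds for every distribution $P$, in any dimension.*

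By (2), about $m$ calls reproduce the example weights of a smooth loss to within $1/m$. The key observation is that the resulting error at a point $w$ is at most $1/m$ times the hinge excess risk of $w$. It is therefore enough that $w$ solve the same problem $m$ times less accurately.

Put $\beta=\sqrt{2/3}$, $\Lambda=\lceil\log(64B/\epsilon)\rceil\ge4$ and $A=(16\Lambda)^3$. Fix a level $b\in[0,1]$. Every cut in this subsection requires a function of the form (2) to be at most $b$. Such a cut keeps every $f$ with $F(f)\le b$.

**Lemma 2.** *For all $Q>0$ and $\delta\ge\epsilon$ there is a routine $\mathsf A(Q,\delta)$ that makes at most $1+AQ^\beta$ cuts and has the following property. If its total charge is at most $Q\delta$, its output $f$ satisfies $F(f)\le b+\delta$.*

*Proof.* First let $Q\le1$, and let $s$ be the center. Add the cut (2) with $g=s$ and $c=0$, and return $s$. The next center $s'$ satisfies this cut, so $F(s)\le b+\|s-s'\|_P$, as required.

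For $Q>1$ set
$$m=\lceil A^{2/3}Q^{\beta-2/3}\rceil,\quad Q_1=Q^{1/3}/m,\quad L=\lceil Q^{2/3}\rceil,\quad \tau=1/L,\quad W=\delta/2 .$$
Since $m\ge4$, we have $Q_1\le Q/4$ and $m\delta/4\ge\epsilon$, so we may argue by induction. Start with $f$ equal to the center, and repeat the following $2L\Lambda$ times.

1. Let $s$ be the current center and $g=(1-\tau)f+\tau s$.
2. Add the $m-1$ cuts with weights $a_i=\mathbb I[u_g>-iW/m]$, for $i=1,\dots,m-1$.
3. Run $\mathsf A(Q_1,m\delta/4)$, and let $w$ be its output.
4. Call the iteration *quiet* if its total charge is at most $\mu=Q^{1/3}\delta/4$. In that case replace $f$ by $f^+=(1-\tau)f+\tau w$.

Finally return $f$.

For the analysis, let $h$ vanish on $(-\infty,-W]$ and have derivative $\min\{1,(1+u/W)_+\}$. Then $h$ is convex and $1/W$-smooth, and $u_+\le h(u)\le u_++W/2$. Put $H(f)=\mathbb Eh(u_f)$.

Consider a quiet iteration. We have $\|w-s\|_P\le\mu$. Since $\mu=Q_1\cdot m\delta/4$, induction gives $F(w)\le b+m\delta/4$. Let $\alpha=h'(u_g)$. By the choice of thresholds, $m\alpha-\sum_ia_i\in[0,1]$ pointwise. Because $w$ satisfies the cuts of step 2,
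$$\mathbb E[\alpha u_w]\le\frac{(m-1)b+F(w)}m\le b+\frac\delta4.\tag{4}$$
Smoothness at $u_g$ followed by convexity gives
$$h(u_{f^+})\le(1-\tau)h(u_f)+\tau h(0)+\tau\alpha u_w+\frac{\tau^2(u_w-u_s)^2}{2W}.$$
Here $h(0)=\delta/4$ and $\tau\mu^2/(2W)\le\delta/16$. Taking expectations and using (4),
$$H(f^+)\le(1-\tau)H(f)+\tau(b+3\delta/4).$$
Initially $H(f)-b-3\delta/4\le2B$. After $L\Lambda$ quiet iterations this difference is at most $2Be^{-\Lambda}\le\delta/4$, and then $F(f)\le b+\delta$. If there are fewer quiet iterations, the total charge exceeds $L\Lambda\mu\ge Q\delta$.

It remains to count cuts. We have $Q_1\le A^{-2/3}Q^{1-\beta}$ and $\beta(1-\beta)=\beta-2/3$. Hence
$$AQ_1^\beta\le A^{1-2\beta/3}Q^{\beta-2/3}\le m .$$
An iteration thus makes at most $2m$ cuts. The total is at most $4L\Lambda m\le16\Lambda A^{2/3}Q^\beta=AQ^\beta$. ∎

*Proof of Theorem 2.* Start from $K_0=\mathcal F$ and run $\mathsf A(Q,\epsilon)$ with $Q=CB\Lambda^2/\epsilon$. For a large absolute constant $C$, Lemma 1 with $T=\lceil1+AQ^\beta\rceil$ bounds the total charge by $Q\epsilon$. The run therefore either returns $f$ with $F(f)\le b+\epsilon$, or aborts and certifies $b<\min_{\mathcal F}F$. It makes $\tilde O((B/\epsilon)^\beta)$ calls.

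Since $F(0)=1$, bisection on $b\in[0,1]$ gives accuracy $2\epsilon$ after $O(\Lambda)$ runs. Rescaling $\epsilon$ finishes the proof. ∎

**Remark 2.** Convexity and Lipschitz continuity in $\|\cdot\|_P$ cannot by themselves give this rate. If the instances are uniform on $d$ orthonormal points $e_i$, then $d^{-1/2}\max_i\langle e_i,f\rangle$ has both properties. This function forces error $B/d$ on deterministic methods with fewer than $d$ calls [16]. Theorem 2 passes the rate $1/k$ by using the fact that $F$ is an average of hinges.

### 5.2 Bounding the binary excess risk

By (1), Theorem 2 gives $\mathcal E(f)=\tilde O(B/k^{\sqrt{3/2}})$ on $\mathcal P(B,1/2)$. On a finite sample, the optimistic rate that motivates smoothing in [13] is retained as well.

**Corollary 3.** *Let $P\in\mathcal P(B,1/2)$. Apply Theorem 2 to the empirical distribution of $n\ge2$ independent examples, and call the result $\hat f$. With probability at least $1-\delta$,*
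$$\mathcal E(\hat f)\le C\Big(\epsilon+B\sqrt{R^*t/n}+B^2t/n\Big),\qquad t=\log(2/\delta)+\log^3n,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\alpha=1$ on noisy examples and $\alpha=\eta(x)/(1-\eta(x))$ on clean ones. Then $\mathbb E[\alpha y\mid x]=0$ and $\mathbb E\alpha^2\le2R^*$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Pointwise,
$$(u_f)_+-u_{f^*}\ge\alpha y\,(f^*(x)-f(x))+\tfrac12(1-\alpha)\chi(yf(x)).$$
At $f=\hat f$, the empirical mean of the left side is at most $\epsilon$. Bernstein's inequality in Hilbert space [18] bounds the norm of the empirical mean of $\alpha y\kappa(x,\cdot)$ by $O(\sqrt{R^*t/n}+t/n)$. This controls the first term on the right, since $\|f^*-f\|\le2B$.

By [19, Theorem 1], a $[0,1]$-valued loss with bounded second derivative has risk at most twice its empirical risk plus $O(B^2t/n)$, uniformly on $\mathcal F$, with probability $1-\delta/2$. Apply this to $(1-\alpha)\chi(yf(x))$, regarding $(y,\alpha)$ as the label. The risk of this loss is at least $\mathcal E(f)$. ∎

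In particular, $\tilde O(n^{1/\sqrt6})$ passes reach the rate $\tilde O(B/\sqrt n)$, and $1/\sqrt6<0.41$. The smoothed method needs order $\sqrt n$ iterations for this accuracy even with exact gradients.

Under small noise we can come arbitrarily close to the best possible exponent. In the next two statements the oracle answers for $P$ itself.

**Theorem 4.** *For every $\theta>0$ there are $\eta,\epsilon_0,C>0$ with the following property. For $\epsilon\le\epsilon_0B^{-3}$, a deterministic method with at most $C(B/\epsilon)^{2/3+\theta}$ hinge oracle calls achieves $\mathcal E(f)\le\epsilon$ on all of $\mathcal P(B,\eta)$.*

The benchmark below adapts the classical chain construction [16]. Its exponent is the one found in [9] for the hard-margin problem.

**Proposition 5.** *Let $0<\eta\le1/4$, $B\ge6$ and $k\ge B^2$, and take the linear kernel on the unit ball of $\ell_2$. Suppose a deterministic method makes $k$ calls. Each call names a point $f$ and a loss $\phi$ with a chosen derivative or subderivative $\phi'$, and returns $\mathbb E\phi(yf(x))$ and $\mathbb E[\phi'(yf(x))yx]$. Then its output $\hat f\in\mathcal H$ has $\mathcal E(\hat f)\ge\eta B/(48k^{3/2})$ for some $P\in\mathcal P(B,\eta)$.*

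**Remark 3.** At the noise level of Theorem 4, no choice of surrogates can lower the deterministic exponent of the hinge loss by more than $\theta$. This holds however smooth they are, and even if they change at every step.

## 6 Conclusion

Smoothing followed by acceleration gives binary excess risk of order exactly $B/k$. The unsmoothed hinge loss supports a polynomially faster rate on every problem in the class, keeps the optimistic statistical rate, and is nearly optimal among all losses when the noise is small.

Two questions remain. For unrestricted noise we only locate the optimal exponent of the hinge oracle in $[2/3,\sqrt{2/3}]$. Our bounds also concern oracle calls alone: the centers are Gaussian averages of projections, and we make no claim about running time.

## Appendix A. Proof of Theorem 1

We use the linear kernel. Constants denoted $c_1$ or $\Omega(\cdot)$ depend only on $\eta$.

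**Large $\gamma$.** Let $\sigma=3/B$ and $p=\min\{1/6,\gamma B^2/(144k^2)\}$. Put mass $1-p$ on $\sigma e_1$ with label $+1$, and mass $p$ on $\sigma(e_1+e_2)$ with label $-1$. Then $f^*=(1,-2)/\sigma$ lies in $\mathcal F$.

Write $\sigma h_s=(U_s,V_s)$, so that $\mathcal F$ becomes the disc of radius $3$. In these units the step sizes are $\lambda_s=2\sigma^2(s+2)/\gamma$. With $S_s=\sum_{i<s}\lambda_i$, we have $|V_s|\le pS_s\le1/4$ for $s\le k$.

Recall that $|\phi_\gamma'|\le1$ everywhere and $\phi'_\gamma\le-1/2$ on $(-\infty,1]$. Until $U$ first exceeds $1$, step $s$ therefore raises it by at least $\lambda_s((1-p)/2-p)\ge\lambda_s/4$. Afterwards, gradient steps lower it by at most $pS_k\le1/4$ in total, and an active projection leaves it above $2$.

Hence $U_s\ge\min\{S_s/4,3/4\}>|V_s|$ for $1\le s\le k$. Each of $h_1,\dots,h_k$ is thus positive at the negative point, and so is their convex combination $f_k$. This gives $\mathcal E(f_k)\ge p$.

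**Small $\gamma$.** Let $z(\nu)$ minimize $(1-\nu)\phi_\gamma(z)+\nu\phi_\gamma(-z)$. Solving the first-order condition as in [13, Appendix A], with $a=1-2\nu$, gives
$$e^{\gamma(z(\nu)-1)}=\frac{a+\sqrt{a^2+(1-a^2)e^{-2\gamma}}}{1-a}\in\Big[\frac1\nu-2,\ \frac1\nu-1\Big].$$
Put $z_1=z(\eta)$, $z_2=z(\eta/2)$ and $t=(z_2-z_1)/(z_1+1)$. Then $1\le z_1\le1+\log(1/\eta)$ and $\log2\le\gamma(z_2-z_1)\le\log3.5$. So $\Omega(1/\gamma)\le t\le1/\gamma$.

Take $x_0=e_2/3$ with label $-1$ and mass $p\le1/2$. Split the remaining mass equally between $x_1=e_1/3$ and $x_2=(1+t)x_1+tx_0$. Give these two points label $+1$, flipped with probabilities $\eta$ and $\eta/2$ respectively. Then $f^*=(3,-3)$. The function $f^\circ=(3z_1,3)$ lies in $\mathcal F$ for large $B_0$, and takes the values $1,z_1,z_2$ at $x_0,x_1,x_2$.

If $f(x_0)\le0$, then $f(x_2)-z_2\le(1+t)(f(x_1)-z_1)-t$. Hence $|f(x_i)-z_i|\ge t/3$ for some $i\in\{1,2\}$. Within distance $1/\gamma$ of $z_i$ we have $\phi_\gamma''=\Omega(\gamma)$, and also $\phi_\gamma(-1)\le3$. Therefore, for some $c_1\in(0,1/2]$,
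$$F_\gamma(f)-F_\gamma(f^\circ)\ge5c_1/\gamma-3p .$$
Choose $p=c_1/\gamma$. If $\gamma\le\sqrt{c_1}\,k/B$, then (3) forces $f_k(x_0)>0$, and so $\mathcal E(f_k)\ge p\ge\sqrt{c_1}\,B/k$. For larger $\gamma$, the first example gives $\mathcal E(f_k)\ge\sqrt{c_1}\,B/(144k)$. ∎

## Appendix B. Proof of Lemma 1

**Estimating the norm.** For a unit vector $v\in\mathcal H$, we can compute with $2J$ calls
$$q(v)=\sum_{i=1}^J4^{-i}\big(F(2^iv)+F(-2^iv)-2\big)=\mathbb E\sum_{i=1}^J2^{-i}\big(|v(x)|-2^{-i}\big)_+ .$$
The inner sum is at most $2v(x)^2$. If $|v(x)|\ge2^{1-J}$, the term with $2^{-i}\in(|v(x)|/4,|v(x)|/2]$ is at least $3v(x)^2/16$. Hence
$$q(v)/2\le\|v\|_P^2\le6q(v)+4^{1-J}.\tag{5}$$

**The procedure.** Maintain subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_J$, initially all zero, with orthogonal projections $\Pi_j$. The space $V_J$ is always the span of the normals of the cuts so far. Define
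$$\Gamma=B^2\sum_{j=1}^J2^{-j}\Pi_j,\qquad s(K,\Gamma)=\mathbb E\operatorname{proj}_K(\xi),\quad\xi\sim N(0,\Gamma).$$
This is a variant of the Steiner point. For a version space $K$ it lies in $K\cap V_J$, because $\Pi_JK\subseteq K$.

After cut $t$, form $D=s(K_t,\Gamma)-s_{t-1}$ and its pieces $D_j=(\Pi_j-\Pi_{j-1})D$. If some nonzero piece has $q(D_j/\|D_j\|)>2^{2-j}$, add that piece to $V_{j-1}$, update $\Gamma$, and try again. This requires $j\ge2$, since $q\le2$. If there is no such piece, accept $s_t=s(K_t,\Gamma)$ and put $\Gamma_t=\Gamma$.

For $j<J$, the unit vectors added to $V_j$ are orthonormal and have $\|v\|_P^2>2^{-j}$. Bessel's inequality and $\kappa(x,x)\le1$ give $\dim V_j\le2^j$. The same bound holds for $j=J$. Thus $\operatorname{tr}\Gamma\le JB^2$, there are at most $2^J$ retries overall, and the number of calls is $O(TJ^2)$.

Write $\|v\|_\Gamma^2=\langle v,\Gamma v\rangle$. On acceptance, (5) and Cauchy–Schwarz give
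$$\|D\|_P\le\sqrt{26}\sum_j2^{-j/2}\|D_j\|\le\sqrt{26J}\,\|D\|_{\Gamma_t}/B=:d_t .$$

**Total movement.** Let $\Psi_K=\frac12\operatorname{dist}(\cdot,K)^2$. This function is convex with 1-Lipschitz gradient, and $s(K,\Gamma)=-\mathbb E\nabla\Psi_K(\xi)$. For any $\chi$ with Lipschitz gradient, Gaussian integration by parts gives
$$\|\mathbb E\nabla\chi(\xi)\|_\Gamma=\mathbb E[\zeta\chi(\xi)]\tag{6}$$
for some standard normal variable $\zeta$. We pass from $s_{t-1}$ to $s_t$ by first changing $\Gamma$ and then changing $K$.

For the first change, let $\xi\sim N(0,\Gamma_{t-1})$ and $\xi'\sim N(0,\Gamma_t-\Gamma_{t-1})$ be independent, and let $a_t=\operatorname{tr}(\Gamma_t-\Gamma_{t-1})$. The function
$$\chi(v)=\mathbb E\Psi_{K_{t-1}}(v+\xi')-\Psi_{K_{t-1}}(v)$$
takes values in $[0,a_t/2]$. By (6), the displacement has $\Gamma_{t-1}$-norm at most $a_t/2$. Its Hilbert norm is at most $\sqrt{a_t}$, because projections are nonexpansive. Its $\Gamma_t$-norm is therefore at most $2a_t$. These terms sum to at most $2JB^2$.

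For the second change, let $\xi\sim N(0,\Gamma_t)$ and $\chi=\Psi_{K_t}-\Psi_{K_{t-1}}$. Then $0\le\chi(\xi)\le\|\xi\|^2+B^2$, and the upper bound has $L^2$ norm at most $3JB^2$. Also $\|(\zeta-2\sqrt J)_+\|_{L^2}\le e^{-J}\le1/T$. By (6), the displacement has $\Gamma_t$-norm at most
$$2\sqrt J\,\mathbb E\chi(\xi)+3JB^2/T .$$
Put $\Phi_t=\mathbb E\Psi_{K_t}(\xi)\in[0,JB^2]$. Jensen's inequality gives $\mathbb E\chi(\xi)\le\Phi_t-\Phi_{t-1}$, so these terms sum to at most $5J^{3/2}B^2$.

Altogether, $\sum_td_t\le7\sqrt{26}\,BJ^2\le36BJ^2$. ∎

## Appendix C. Proof of Theorem 4

The idea is that $u_{f^*}=0$ on almost all the examples that a good predictor fits. On those examples we may penalize deviations in both directions, which makes the recursion more efficient.

**Anchored losses.** For $g\in\mathcal H$ put $G_g=\{u_g\le1/2\}$ and $p(g)=\Pr\{\text{clean},\,u_g>1/2\}$. A noisy example in $G_g$ has $g(x)f^*(x)\le-1/2$, and the clean examples at such $x$ are counted by $p(g)$. Thus
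$$\Pr\{\text{noisy},\,G_g\}\le2\eta\,p(g).\tag{7}$$

Let $h_W(u)=u^2/(2W)$ for $|u|\le W$ and $h_W(u)=|u|-W/2$ otherwise. Define
$$\rho_{g,W}(u)=h_W(u)-\mathbb I[G_g^c]\,(u-W/2),\qquad H_{g,W}(f)=\mathbb E\rho_{g,W}(u_f).$$
This loss is nonnegative, convex and $1/W$-smooth, so $(\rho')^2\le2\rho/W$. Outside $G_g$ it vanishes for $u\ge W$ and is at least $2u_-$, where $u_-=\max\{0,-u\}$.

Call $(g,W,\delta)$ *admissible with parameter* $M\ge1$ if
$$p(g)\le M\delta\qquad\text{and}\qquad\max\{\eta,W\}\le1/(100M).$$
Fix such a triple and drop the subscripts on $\rho$ and $H$. Let $\Lambda\ge2$ be an integer with $\Lambda\ge\log(5B/\delta)$ for every target $\delta$ that occurs below.

**The cuts.** Put $\omega(v)=\max\{|h_W'(v)|,\min(1,\sqrt\delta)\}\,\mathbb I[|v|\le W]$. A geometric grid gives a left-continuous step function $\hat h_m$ with values in $[-1,1]$, with $O(m\Lambda)$ jumps, all in $[-W,W]$, and with $|\hat h_m-h_W'|\le\omega/m$.

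Let $v=\lambda u_f$ with $\lambda\in[1/2,1]$. The *cut at $v$* is the following constraint on $w$:
$$\mathbb E[\alpha u_w]\le\delta/8,\qquad\alpha=\hat h_m(v)-\mathbb I[G_g^c].$$
By (2) it costs $O(m\Lambda)$ calls. It keeps $f^*$, because $\alpha\le\mathbb I[G_g]$ and (7) give $\mathbb E[\alpha u_{f^*}]\le4\eta M\delta\le\delta/8$.

Suppose $H(f)\le\Delta$ with $\Delta\ge\delta$. Then
$$p(f)\le4M\Delta,\qquad W\Pr(G_f\setminus G_g)\le\Delta/50,\qquad W\,\mathbb E\omega(v)^2\le3\Delta.\tag{8}$$
The first bound follows from $p(f)\le p(g)+\Pr(G_g\setminus G_f)\le p(g)+3\Delta$. The second follows from $\Pr(G_f\setminus G_g)\le p(g)+2\eta p(f)\le2M\Delta$. For the third, note that $\omega(v)\le1$, that $\omega(v)$ vanishes outside $G_f$, and that $Wh_W'(v)^2\le2\rho(u_f)$ on $G_g$.

We now build routines $\mathsf B_j(g,W,\delta)$ whose output satisfies $H\le\delta$ whenever their total charge is at most $Q_j\sqrt{W\delta}$. We assume that the bound on $\max\{\eta,W\}$ holds in every recursive call, and verify this at the end.

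**Depth zero.** At the center $s$, add the cut at $u_s$ with $m=24$, and return $s$. Suppose $\Delta:=H(s)>\delta$. Convexity and (8) give $\mathbb E[\rho'(u_s)u_s]\ge0.99\Delta$. Replacing $\rho'$ by $\alpha$ loses at most $W\mathbb E\omega^2/24\le\Delta/8$. The next center $s'$ therefore satisfies $\mathbb E[\alpha(u_s-u_{s'})]\ge0.74\Delta$.

On the other hand, $\|\alpha\|_{L^2}\le(\sqrt2+\sqrt3/24)\sqrt{\Delta/W}$. Hence $\|s-s'\|_P>\frac13\sqrt{W\delta}$, and we may take $Q_0=1/3$.

**Depth $j$.** Choose a perfect square $L=L_j\ge4$, and set $\tau=1/L$, $m=8\sqrt L$ and $W'=2LW$. Start with $f$ equal to the center and $\Delta=5B\ge H(f)$. While $\Delta>\delta$, and for at most $4L\Lambda$ iterations, do the following.

1. Add the cut at $v=(1-\tau)u_f$.
2. Run $\mathsf B_{j-1}(f,W',\Delta/24)$, and let $w$ be its output.
3. If that run had charge at most $Q_{j-1}\sqrt{W'\Delta/24}$, replace $f$ by $f^+=(1-\tau)f+\tau w$ and $\Delta$ by $(1-\tau/2)\Delta$.

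Finally return $f$.

We check that $H(f)\le\Delta$ is invariant. By (8) the inner call is admissible with parameter $100M$. At an update we thus have $H_1:=H_{f,W'}(w)\le\Delta/24$. Three pointwise inequalities hold:
$$\begin{aligned}
\rho(v)&\le(1-\tau)\rho(u_f)+\tau(W/2)\,\mathbb I[G_f\setminus G_g],\\
\rho(v+\tau u_w)&\le\rho(v)+\tau\rho'(v)u_w+2\tau\rho_{f,W'}(u_w),\\
\rho'(v)u_w&\le\alpha u_w+\rho_{f,W'}(u_w)+W'\omega(v)^2/(2m^2).
\end{aligned}$$

- The first is convexity, together with $\rho(v)=0$ outside $G_f\cup G_g$.
- For the second, $|h_W'(v+a)-h_W'(v)|\le\min\{|a|/W,2\}$ bounds the Taylor remainder by $2h_{2W}(\tau u_w)=2\tau h_{W'}(u_w)$, which suffices on $G_f$. Outside $G_f$ we have $v\ge W$, and the remainder is at most $2\tau(u_w)_-$.
- The third is Young's inequality $e|u|\le h_{W'}(u)+W'e^2/2$ for $e\in[0,1]$, applied on $G_f$. Outside $G_f$ we have $\alpha=\rho'(v)$.

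Combining these with (8) and the cut, which $w$ satisfies, gives
$$H(f^+)\le(1-\tau)\Delta+\tau\Big(\frac{\Delta}{100}+\frac\delta8+3H_1+\frac{3\Delta}{64}\Big)\le(1-\tau/2)\Delta .$$
So $2L\Lambda$ updates suffice. If the loop ends with $\Delta>\delta$, then more than $2L\Lambda$ inner calls each had charge above $Q_{j-1}\sqrt{LW\delta/12}$. We may therefore take $Q_j=L_j^{3/2}Q_{j-1}$.

**Cost.** Apart from the calls made by Lemma 1, the number of oracle calls satisfies $N_0=O(\Lambda)$ and $N_j\le4L_j\Lambda\,(O(\sqrt{L_j}\Lambda)+N_{j-1})$. Take $L_j=t^{2\cdot3^{j-1}}$ for an integer $t\ge2$. At a fixed depth $r$, with $\Pi=\prod_{j\le r}L_j=t^{3^r-1}$,
$$Q_r=\Pi^{3/2}/3,\qquad N_r=O\big(\Lambda^{r+1}\,\Pi^{3^r/(3^r-1)}\big).$$
From here on, constants may depend on $r$.

**The method.** Choose $r$ with $\frac23\cdot\frac{3^r}{3^r-1}<\frac23+\theta$. Set $\eta=100^{-r-1}/20$, $W=\epsilon/20$ and $\Lambda=\Theta(\log(B/\epsilon))$. Let $t$ be least with $Q_rW\ge B\Lambda^3$. Then $\Pi=\tilde O((B/\epsilon)^{2/3})$.

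All widths that occur are at most $2^r\Pi W=\tilde O(B^{2/3}\epsilon^{1/3})$. For $\epsilon\le\epsilon_0B^{-3}$ and small $\epsilon_0$, this is at most $\eta$. The bound on $\max\{\eta,W\}$ then holds at every depth, provided the top call has $M=20$. For small $\epsilon_0$, Lemma 1 also bounds the total charge by $B\Lambda^3\le Q_rW$.

Suppose we hold $g$ with $p(g)\le p$, where $p\ge\epsilon$. Initially $g=0$ and $p=1$. Put $\delta=p/20\ge W$. For a level $b\in[0,1]$, start a new version space with the cut $\mathbb Eu_f\le b$, obtained by a call at $0$, and run $\mathsf B_r(g,W,\delta)$.

All other cuts keep $f^*$, so an abort certifies $b<\mathbb Eu_{f^*}=F(f^*)$. Otherwise the output satisfies
$$F(f)=\mathbb Eu_f+\mathbb E(u_f)_-\le b+H(f)+W/2\le b+3\delta/2 .$$
Bisection on $b$ gives $F(f)-F(f^*)\le5\delta/2=p/8$. By (1), $\mathcal E(f)\le p/8$ and $p(f)\le4(F(f)-F(f^*))\le p/2$.

Replace $(g,p)$ by $(f,p/2)$ and repeat while $p\ge\epsilon$. The last output has $\mathcal E(f)\le\epsilon$. The total number of calls is $\tilde O(N_r)=O((B/\epsilon)^{2/3+\theta})$. ∎

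## Appendix D. Proof of Proposition 5

Put
$$\epsilon=\frac{\eta B}{48k^{3/2}},\qquad p=\frac{1/2-\epsilon}k,\qquad\sigma=\frac{2\epsilon}\eta,\qquad\lambda=\frac{(1-\eta)\sigma}{2p}\le\frac{4k\epsilon}\eta\le1 .$$
For orthonormal $e_0,\dots,e_{k+1}$, use the following distribution.

| $2x$ | mass with label $+1$ | mass with label $-1$ |
|---|---|---|
| $e_0+e_j-e_{j+1}$, for $1\le j<k$ | $p$ | $0$ |
| $e_0+e_k-\lambda e_{k+1}$ | $p$ | $0$ |
| $e_0+\sigma e_{k+1}$ | $(1-\eta)/2$ | $\eta/2$ |
| $e_0-e_{k+1}$ | $0$ | $\epsilon$ |

Let $f^*=2\sum_jw_je_j$, where
$$w_0=\frac{1-\sigma}{1+\sigma},\qquad w_{k+1}=\frac2{1+\sigma},\qquad w_j=(k-j+1)(1-w_0)+\lambda w_{k+1}\quad(1\le j\le k).$$
Then $f^*$ is $-1$ at the last point and $+1$ at all the others. For $1\le j\le k$ we have $0\le w_j\le12k\epsilon/\eta$, so $\|f^*\|^2\le20+B^2/4\le B^2$. The distribution is thus in $\mathcal P(B,\eta)$.

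Suppose that query $t$ is orthogonal to $e_t,\dots,e_{k+1}$. It is then constant on the $t$-th point and all later points. For each label, the mass-weighted sum of these points telescopes to a vector in $\operatorname{span}(e_0,e_t)$. Whatever the loss, the answer therefore depends only on $e_0,\dots,e_t$.

We may consequently choose each $e_t$ orthogonal to the first $t$ queries, and choose $e_{k+1}$ orthogonal to all queries and to $\hat f$. Then $\hat f$ takes the same value at the last two points, so $\mathcal E(\hat f)\ge\min\{\epsilon,(1-2\eta)/2\}=\epsilon$. ∎

## References

[1] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

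[4] Y. Cao, H. Bao, L. Feng, B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

[5] R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[6] T. Joachims. Training linear SVMs in linear time. *KDD*, 2006; C. H. Teo, S. V. N. Vishwanathan, A. Smola, Q. Le. Bundle methods for regularized risk minimization. *JMLR*, 2010.

[7] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[8] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[9] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Programming*, 2015.

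[11] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Programming*, 1995.

[12] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[13] M. Mahdavi, L. Zhang, R. Jin. Binary excess risk for smooth convex surrogates. arXiv:1402.1792.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

[15] M. Mohri, Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Programming*, 2005.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

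[19] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[20] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[21] X. Zhang, A. Saha, S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. *NIPS*, 2010.
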